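\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\nR}{\nabla^{\rm R}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\id}{{\rm id}}

\title[Rolling against a sphere]{Rolling against a sphere: A short proof of the cone holonomy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C05, 53C25, 53C29}
\keywords{Rolling connection, Riemannian cone, holonomy, Sasakian manifold, 3-Sasakian manifold}

\begin{document}

\begin{abstract}
Chitour, Godoy Molina, Kokkonen and Markina proved that the holonomy of a Riemannian manifold $M$ rolling on the unit sphere is the Riemannian holonomy of the cone $C(M)$. We prove this without computing the Levi-Civita connection of the cone: the pullback of the rolling connection to $C(M)$ is metric, and one symmetric formula shows that it has no torsion.

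We also give short proofs of their characterizations of unitary and symplectic rolling holonomy by Sasakian and 3-Sasakian structures, treating each statement together with its converse.
\end{abstract}

\maketitle

\section{Introduction}

Many questions of nonholonomic control turn into questions of holonomy once the constraints are read as a connection. An $n$-dimensional Riemannian manifold $M$ rolling on the unit sphere, with neither slipping nor twisting, is a case in point. Its motions are governed by a metric connection on $TM\oplus{\mathbb R}$, called the rolling connection. The central result of Chitour, Godoy Molina, Kokkonen and Markina~\cite[Theorem 3.5]{CGKM} identifies the holonomy of this connection with that of the Riemannian cone $C(M)$, and so makes Berger's classification available for the rolling problem. Their proof imports the warped product formulas of~\cite{ON}, derives from them a lemma on the covariant derivatives of the cone, and then matches the two equations of parallel transport along a curve.

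The purpose of this note is to show that these three steps can be replaced by a single observation. We move the rolling connection to the cone, where it is visibly metric and torsion free, and this is what defines the Levi-Civita connection. Section~2 fixes the notation and discusses the earlier work closest to this argument. Section~3 contains the proof, which needs no completeness, orientability or simple connectedness. In Section~4 we show, for $n=2m+1$, that the rolling holonomy is unitary exactly when $M$ carries the tensors of a Sasakian structure. Section~5 deduces the symplectic case, for $n=4k+3$, from a commutator identity. These two sections recover~\cite[Theorems 4.2, 4.3, 5.1 and 5.2]{CGKM}, with one misprint corrected. The theorems all belong to the authors of~\cite{CGKM}; no result of that paper is used in the proofs.

\section{Preliminaries}

Throughout, $(M,g)$ is a connected Riemannian manifold of dimension $n$, with Levi-Civita connection $\nabla$, and $X,Y$ are vector fields on $M$. Curves may be taken either piecewise smooth or absolutely continuous.

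\subsection{The rolling connection}

A state of $M$ rolling on $S^n$ is a linear isometry from a tangent space of $M$ to a tangent space of $S^n$. A curve of states is a rolling if it sends the velocity of one contact curve to that of the other, and parallel vector fields to parallel vector fields, see~\cite{GGML}. Chitour and Kokkonen~\cite{CK} encoded this system as follows. Put $E=TM\oplus{\mathbb R}$ and $e=(0,1)$, and let $h$ be the fiber metric which extends $g$ and makes $e$ a unit normal to $TM$.

\begin{defi}
The rolling connection is the connection $\nR$ on $E$ determined by
\begin{equation}\label{eq:roll}
\nR_XY=\nabla_XY-g(X,Y)e,\qquad \nR_Xe=X.
\end{equation}
Its holonomy group at $x\in M$ is the rolling holonomy group $H^{\nR}|_x$.
\end{defi}

The connection $\nR$ preserves $h$, since it differs from the metric connection $\nabla\oplus d$ by the skew-symmetric endomorphism $Y\mapsto-g(X,Y)e$, $e\mapsto X$. If $n\geq2$ and $M$ is complete, oriented and simply connected, then any two orientation preserving states are joined by a rolling if and only if $H^{\nR}={\rm SO}(n+1)$, see~\cite{CK}. We mention this only as motivation.

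\subsection{Related cone constructions}

The idea of reading a connection on a bundle of rank $n+1$ over $M$ as a torsion free connection on a cone comes from projective geometry, where it produces the Thomas cone. See Armstrong~\cite{A} and \v Cap, Gover and Hammerl~\cite[Section 2.4]{CGH}. When $n\geq2$ and ${\rm Ric}_g=(n-1)g$, the projective tractor connection is~\eqref{eq:roll} and the Thomas cone is the Riemannian cone; this is applied to Sasaki-Einstein manifolds in~\cite{A,GNW}. For other metrics the two connections differ. Our proof applies that idea directly to~\eqref{eq:roll}, for an arbitrary metric, together with the standard device of recognizing a Levi-Civita connection by its uniqueness.

The correspondence between Sasakian or 3-Sasakian structures and parallel complex structures on the cone is classical, see B\"ar~\cite{Ba} and Boyer and Galicki~\cite{BG}. It was carried over to $E$ in~\cite{CGKM}, and the decomposition~\eqref{eq:block} below is the one used there. Lemma~\ref{lem:block}(a) is the counterpart on $E$, in degree one, of Semmelmann's description of special Killing forms~\cite{Se}.

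\section{The cone and the rolling holonomy}

\subsection{Cones and Sasakian structures}

The \emph{cone} over $M$ is $C(M)=M\times{\mathbb R}_+$ with the metric $\tilde g=s^2g+ds^2$. We write $\pi\colon C(M)\to M$ for the projection and $\tilde\nabla$ for the Levi-Civita connection, that is, the unique torsion free connection preserving $\tilde g$.

The next two notions are needed only in Sections~4 and~5. Let $Z$ be a unit vector field on $M$, let $\alpha=g(Z,\cdot)$, and let $J$ be a $(1,1)$-tensor field such that
\begin{equation}\label{eq:cm}
\begin{gathered}
J^2X=-X+\alpha(X)Z,\qquad g(JX,JY)=g(X,Y)-\alpha(X)\alpha(Y),\\
d\alpha(X,Y)=2g(JX,Y).
\end{gathered}
\end{equation}
Then $(Z,\alpha,J,g)$ is a \emph{Sasakian structure} if the almost complex structure
\begin{equation}\label{eq:coneJ}
s\partial_s\mapsto Z,\qquad Y\mapsto JY-\alpha(Y)s\partial_s
\end{equation}
on $C(M)$ is integrable. Some authors reverse the sign of $s\partial_s$ here; the diffeomorphism $s\mapsto1/s$ shows that this gives the same notion. A \emph{3-Sasakian structure} consists of three Sasakian structures for $g$ whose vector fields are orthonormal and satisfy
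\begin{equation}\label{eq:su2}
[Z_a,Z_b]=2\epsilon_{abc}Z_c.
\end{equation}
Here and below $(a,b,c)$ runs over the permutations of $(1,2,3)$, and $\epsilon_{abc}$ is the sign.

\subsection{Identification of the holonomies}

We come to the main theorem. Parallel transport along a curve defined on $[0,1]$ is denoted by $P$.

\begin{theorem}[{\cite[Theorem 3.5]{CGKM}}]\label{th:hol}
For $(x,s)\in C(M)$ define
\[
\cI_{(x,s)}\colon T_{(x,s)}C(M)\to E_x,\qquad X+b\partial_s\mapsto sX+be.
\]
Then every curve $\Gamma\colon[0,1]\to C(M)$, with projection $\gamma=\pi\circ\Gamma$, satisfies
\begin{equation}\label{eq:transport}
\cI_{\Gamma(1)}\circ P^{\tilde\nabla}(\Gamma)=P^{\nR}(\gamma)\circ\cI_{\Gamma(0)}.
\end{equation}
In particular, conjugation by $\cI_{(x,s)}$ is an isomorphism of $H^{\tilde\nabla}|_{(x,s)}$ onto $H^{\nR}|_x$.
\end{theorem}

\begin{proof}
The map $\cI V=s\,\pi_*V+V(s)e$ is a bundle isometry from $(TC(M),\tilde g)$ onto $(\pi^*E,h)$. Hence $\nabla'=\cI^{-1}\circ\pi^*\nR\circ\cI$ is a metric connection on $C(M)$. If $U,V$ are coordinate vector fields of a chart $(x^1,\dots,x^n,s)$, then~\eqref{eq:roll} and the Leibniz rule give
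\begin{equation}\label{eq:sym}
\cI(\nabla'_UV)=s\nabla_{\pi_*U}\pi_*V+U(s)\pi_*V+V(s)\pi_*U-s\,g(\pi_*U,\pi_*V)e,
\end{equation}
because $V(s)$ is constant. The right-hand side is symmetric in $U$ and $V$, since each of $\pi_*U$, $\pi_*V$ is zero or a coordinate vector field of $M$. Thus $\nabla'$ is torsion free, and so $\nabla'=\tilde\nabla$.

Parallel transport for $\pi^*\nR$ along $\Gamma$ is, by the definition of a pullback, parallel transport for $\nR$ along $\gamma$. This is~\eqref{eq:transport}. The last assertion follows because every loop $\gamma$ at $x$ is the projection of the loop $(\gamma,s)$ at $(x,s)$.
\end{proof}

The symmetry of~\eqref{eq:sym} has a simple meaning. As on the Thomas cone~\cite[(2.7)]{CGH}, the map $\cI$ is the covariant derivative of the section $se$. For $M=S^n$ this section is the position vector of ${\mathbb R}^{n+1}\setminus\{0\}$, and the symmetry says that its mixed partial derivatives agree. The application of Berger's list to $H^{\nR}$ now proceeds as in~\cite[Section 3.2]{CGKM}, and we do not repeat it.

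\section{The unitary case}

Let $n=2m+1$. The inclusion $H^{\nR}\subset{\rm U}(m+1)$ means that the holonomy group commutes with an orthogonal complex structure on a fiber of $E$. By parallel transport, this is equivalent to the existence of a parallel skew-symmetric endomorphism field $A$ of $E$ with $A^2=-\id$.

\subsection{Parallel endomorphisms}

The skew-symmetric endomorphism fields of $E$ are exactly those of the form
\begin{equation}\label{eq:block}
Ae=Z,\qquad AY=JY-\alpha(Y)e,
\end{equation}
where $Z$ is a vector field, $\alpha=g(Z,\cdot)$, and $J$ is a skew-symmetric $(1,1)$-tensor field on $M$. Put $D=\ker\alpha$.

\begin{lemma}\label{lem:block}
Let $A$ be a skew-symmetric endomorphism field, written as in~\eqref{eq:block}.
\begin{itemize}
\item[(a)] $A$ is parallel if and only if, for all $X,Y$,
\begin{equation}\label{eq:sas}
JX=\nabla_XZ,\qquad(\nabla_XJ)Y=g(Z,Y)X-g(X,Y)Z.
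\end{equation}
\item[(b)] $A^2=-\id$ if and only if $|Z|=1$, $JZ=0$ and $J|_D$ is an isometric almost complex structure on $D$.
\end{itemize}
\end{lemma}

\begin{proof}
From~\eqref{eq:roll} and~\eqref{eq:block} we get
\begin{align*}
(\nR_XA)e&=\nR_XZ-AX=\nabla_XZ-JX,\\
(\nR_XA)Y&=\nR_X\big(JY-\alpha(Y)e\big)-A\big(\nabla_XY-g(X,Y)e\big)\\
&\equiv(\nabla_XJ)Y-\alpha(Y)X+g(X,Y)Z\pmod{e}.
\end{align*}
The endomorphism $\nR_XA$ is skew-symmetric, so if it kills $e$, its values have no $e$-component. This proves (a).

Next, $A^2e=JZ-|Z|^2e$ equals $-e$ exactly when $JZ=0$ and $|Z|=1$. In that case $A$ rotates the plane spanned by $e$ and $Z$ through a right angle. Being skew-symmetric, it preserves the orthogonal complement $D$, where it agrees with $J$. A skew-symmetric map with square $-\id$ is an isometry, and (b) follows.
\end{proof}

In the statements of~\cite{CGKM} the last term of~\eqref{eq:sas} is printed as $g(X,Z)Y$. This is a misprint: the proofs there derive and use~\eqref{eq:sas}, while the printed formula would give $(\nabla_ZJ)Y=-Y$ for $Y\perp Z$, contradicting skew-symmetry when $m\geq1$.

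\subsection{The Sasakian structure}

Since the lemma consists of equivalences, it yields the construction and its converse at once.

\begin{theorem}[{\cite[Theorems 4.2 and 4.3]{CGKM}}]\label{th:U}
Let $n=2m+1$. Then $H^{\nR}\subset{\rm U}(m+1)$ if and only if there are a unit Killing field $Z$ and a $(1,1)$-tensor field $J$ satisfying~\eqref{eq:sas}, such that $JZ=0$ and $J|_D$ is an isometric almost complex structure on $D=Z^\perp$. For any such pair, $\alpha=g(Z,\cdot)$ is a contact form with Reeb field $Z$ and contact distribution $D$, and $(Z,\alpha,J,g)$ is a Sasakian structure.
\end{theorem}

\begin{proof}
A vector field $Z$ is Killing exactly when $\nabla Z$ is skew-symmetric, so the equivalence is Lemma~\ref{lem:block}. The first two identities in~\eqref{eq:cm} follow from the splitting $TM=D\oplus{\mathbb R}Z$, and the third from
\[
d\alpha(X,Y)=g(\nabla_XZ,Y)-g(\nabla_YZ,X)=2g(JX,Y).
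\]
The kernel of $d\alpha$ is therefore $\ker J={\mathbb R}Z$. As $\alpha(Z)=1$, the form $\alpha$ is contact with Reeb field $Z$. Finally, \eqref{eq:coneJ} is the endomorphism $\cI^{-1}A\,\cI$, which is $\tilde\nabla$-parallel by Theorem~\ref{th:hol}. An almost complex structure that is parallel for a torsion free connection has zero Nijenhuis tensor, and so it is integrable.
\end{proof}

\section{The symplectic case}

Let $n=4k+3$. As before, $H^{\nR}\subset{\rm Sp}(k+1)$ holds exactly when $E$ has three parallel orthogonal complex structures $A_1,A_2,A_3$ obeying the quaternion relations, which we write as
\begin{equation}\label{eq:quat}
A_aA_b=-\epsilon_{abc}A_c.
\end{equation}

\begin{theorem}[{\cite[Theorems 5.1 and 5.2]{CGKM}}]\label{th:Sp}
Let $n=4k+3$. Then $H^{\nR}\subset{\rm Sp}(k+1)$ if and only if there are three pairs $(Z_a,J_a)$ as in Theorem~\ref{th:U} which satisfy~\eqref{eq:su2}. In that case the $Z_a$ are orthonormal, so $M$ is 3-Sasakian. Moreover, $D_0=\{Z_1,Z_2,Z_3\}^\perp$ is a quaternionic contact distribution: the $J_a$ restrict to isometric almost complex structures on $D_0$, on which $J_aJ_b=-\epsilon_{abc}J_c$ and $d\alpha_a=2g(J_a\cdot,\cdot)$.
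\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, three pairs as in Theorem~\ref{th:U} are the same thing as three parallel orthogonal complex structures $A_a$, with $Z_a=A_ae$. We have to show that~\eqref{eq:su2} is equivalent to~\eqref{eq:quat}.

Any parallel endomorphism field $B$ satisfies $BX=\nR_X(Be)$, so it is determined by $Be$. The same identity and~\eqref{eq:roll} give
\[
[Z_a,Z_b]=\nR_{Z_a}Z_b-\nR_{Z_b}Z_a=A_bZ_a-A_aZ_b=-[A_a,A_b]e.
\]
Hence~\eqref{eq:su2} is equivalent to the relations $[A_a,A_b]=-2\epsilon_{abc}A_c$. These follow from~\eqref{eq:quat}. Conversely, suppose that they hold. Since
\[
A_a[A_a,A_b]+[A_a,A_b]A_a=[A_a^2,A_b]=0,
\]
the structures $A_a$ and $A_c$ anticommute whenever $a\neq c$. Thus $A_aA_b=\frac12[A_a,A_b]$, which gives~\eqref{eq:quat}.

Under these conditions $g(Z_a,Z_b)=-h(e,A_aA_be)=\epsilon_{abc}h(e,Z_c)=0$, so the unit fields $Z_a$ are orthonormal. By~\eqref{eq:quat}, each $A_a$ preserves the span of $e,Z_1,Z_2,Z_3$, and hence its orthogonal complement $D_0$. On $D_0$ we have $A_a=J_a$, and the remaining assertions follow from~\eqref{eq:quat} and Theorem~\ref{th:U}.
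\end{proof}

\end{document}
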